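# Effective Generic Optimality Conditions for Semialgebraic Convex Programs

Claude

*Autonomous unpublished manuscript*

Let $F\subset\mathbf R^n$ be a nonempty closed convex semialgebraic set containing no line, and let $\delta$ be the least degree of a polynomial equation satisfied by its support function. We construct a nonzero polynomial of degree at most $(n+2)\delta^2$ that certifies good behavior of linear optimization over $F$. For each objective in the interior of the domain of the support function at which this polynomial does not vanish, the maximizer is unique and nondegenerate, the objective decays quadratically, and $F$ is partly smooth along an analytic active manifold. The degree bound has the optimal order: for $n\ge3$ and $\delta\ge5$, the worst-case degree needed to enclose the exceptional objectives lies between $\frac{n-1}{2}(\delta-2)(\delta-4)$ and $\frac{n+2}{2}\delta^2+(n+1)^2\delta^{3/2}$. For compact $F$ we deduce explicit guarantees for random objectives, including objectives of finite precision. A version of the result covers local maximizers over nonconvex sets.

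*Key words:* convex optimization; partial smoothness; active manifold; generic; semialgebraic; algebraic degree; discriminant

**1. Introduction.** Sensitivity analysis and the local theory of algorithms depend on regularity conditions that are hard to check in advance. The usual defense is that these conditions hold for almost all data. Spingarn and Rockafellar [25] made this argument for nonlinear programs, Alizadeh et al. [1] for semidefinite programs, and Pataki and Tunçel [17] for conic programs. A null set, however, can contain every vector that a computer can store, and can pass close to every point. To draw quantitative conclusions we must know how complicated the exceptional set is.

Our starting point is the theorem of Bolte, Daniilidis, and Lewis [4, Theorem 5.1]. Fix a nonempty compact convex semialgebraic set $F$. For almost every linear objective, they show that there is a unique maximizer, which is nondegenerate and has quadratic decay. Moreover, $F$ is partly smooth there, in the sense of Lewis [14], along a locally unique manifold on which the maximizer moves smoothly with the objective. Drusvyatskiy, Ioffe, and Lewis [9] later removed convexity, treated all critical points, and obtained analytic manifolds, using a localized form of partial smoothness. Both proofs locate the exceptional set through stratification, and neither bounds its degree.

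Some effective results are known for related questions. Nie [16] uses discriminants to describe the failure of classical optimality conditions when all the defining polynomials may vary. Bolte et al. [6] bound the number of perturbation levels at which a constraint qualification fails. For a fixed region, effective quantifier elimination gives some degree bound in terms of a chosen presentation. We know of no earlier bound in terms of the region alone, nor of a matching lower bound.

We measure $F$ by the least degree $\delta$ of a polynomial vanishing on the graph of its support function. Our main result, Theorem 5.1, gives an explicit polynomial of degree at most $(n+2)\delta^2$ outside whose zero set all the conclusions of [4] hold. A single analytic manifold then serves for any compact connected set of such objectives. Theorem 6.1 shows that the order $n\delta^2$ is optimal for $n\ge3$ and $\delta\ge5$. It also finds the constant: the worst-case degree is $(\frac12+o(1))n\delta^2$ as $n\to\infty$ and $\delta/n^2\to\infty$.

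For compact $F$, two consequences follow. Choosing each coordinate of the objective at random from $(n+2)\delta^2/\varepsilon$ values gives the conclusions with probability at least $1-\varepsilon$. For a semidefinite program with compact feasible region, this means polynomially many random bits, whatever the coefficients. For an objective drawn from a ball, we obtain an explicit radius within which the active manifold is identified.

The main difficulty is continuity of the normal cone along the active manifold. This property concerns normals far from the given objective, and does not follow from smoothness of the optimal value near it (Example 4.1). We show that it holds nonetheless under an algebraic test at a single point. The reason is that real normals separated by singularities can be joined by complex paths that avoid them, and the active manifold is constant along such paths.

Several ingredients come from earlier work. Rostalski and Sturmfels [21] explain the link between optimal values and dual varieties. Sinn [24] proves uniqueness of the maximizer at smooth points of the algebraic boundary of the polar, and relates its components to dimensions of normal cones. Plaumann et al. [18] study algebraic families of faces and prove their Hausdorff continuity under an additional hypothesis, which holds for hyperbolicity cones. By polarity, theirs is the closest result to our continuity argument. The constant-rank view of partial smoothness is due to Lewis and Liang [15]. The linearity of the fibers of a Gauss map and the Hessian rank formula in §3 are classical; see Fischer and Piontkowski [10] and Segre [23].

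Corollary 5.2 extends the degree bound, with a suitable notion of degree, to local maximizers over closed nonconvex semialgebraic sets. We do not treat other critical points, for which [9] remains the more general result.

**2. Preliminary results.** We use Rockafellar [19] for convex analysis and Bochnak et al. [3] for semialgebraic geometry. Throughout, $n\ge2$, and $B(c,\rho)$ denotes a closed ball. The scalar product is extended bilinearly to $\mathbf C^n$. A *form* is a homogeneous polynomial.

*Notation.* Unless stated otherwise, $F\subset\mathbf R^n$ is a nonempty closed convex semialgebraic set containing no line. Its support function is
$$\sigma(c)=\sup_{x\in F}\langle c,x\rangle ,$$
and $\Omega$ is the interior of the domain of $\sigma$. The set $\Omega$ is nonempty, and equals $\mathbf R^n$ when $F$ is compact. The function $\sigma$ is locally Lipschitz on $\Omega$.

The maximizers of $\langle c,\cdot\rangle$ over $F$ form the set $\partial\sigma(c)$. Equivalently, they are the points $x\in F$ whose normal cone $N_F(x)$ contains $c$. A unique maximizer is denoted $x_c$. It is *nondegenerate* if $c\in\operatorname{ri}N_F(x_c)$. The objective *decays quadratically* if, for some $\kappa>0$,
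$$\langle c,x_c-x\rangle\ge\kappa|x-x_c|^2\quad\text{for all }x\in F\text{ near }x_c .$$

The degree of a complex algebraic set is the sum of the degrees of its irreducible components. We need four standard facts.

- **(A1)** The common zero set in $\mathbf C^N$ of polynomials of positive degrees $d_1,\dots,d_k$ has degree at most $d_1\cdots d_k$. Passing to the Zariski closure of a linear image does not increase degree. A proper algebraic subset of degree $D$ lies in the zero set of a nonzero polynomial of degree at most $D$ (Heintz [13]).
- **(A2)** Let $A(c,t)$ and $B(c,t)$ be coprime polynomials, with $A$ involving the scalar variable $t$. Then $\operatorname{Res}_t(A,B)$ is a nonzero polynomial in $c$ belonging to the ideal $(A,B)$. If $A$ and $B$ are forms, it is a form of degree at most $\deg A\deg B$.
- **(A3)** For coprime nonconstant forms $A,B$, the components $W$ of $\{A=B=0\}\subset\mathbf P^n$ have dimension $n-2$, and their intersection multiplicities satisfy $\sum m_W\deg W=\deg A\deg B$. If $\nabla A$ and $\nabla B$ are linearly dependent throughout $W$, then $m_W\ge2$ (Fulton [11, Chapter 8]).
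- **(A4)** If $Y\subset\mathbf P^n$ has pure dimension $j$, then the restrictions to $Y$ of the forms of degree $k\ge1$ span a space of dimension at most $\deg Y\binom{k+j}{j}$ (Chardin [8]).

A nonzero complex polynomial that vanishes on a set of real points can be replaced by a nonzero real one of no greater degree, namely its real or imaginary part.

Call a real form $P(c,t)$ *admissible* if it is a product of pairwise nonproportional real forms $P_1,\dots,P_m$, each of which is irreducible over $\mathbf C$, involves $t$, and has real zeros that are Zariski dense among its complex zeros.

**Proposition 2.1 (Value Polynomial).** *The polynomials vanishing on $\{(c,\sigma(c)):c\in\Omega\}$ are the multiples of one admissible form $P$.*

*Proof.* The semialgebraic function $\sigma$ is analytic on a dense open subset of $\Omega$ with finitely many connected components. For such a component $U$, let $I_U$ be the ideal of complex polynomials vanishing on the graph of $\sigma|_U$. It is nonzero because the graph is semialgebraic of dimension $n$, and prime by the identity theorem. It contains no nonzero polynomial in $c$ alone.

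Hence $I_U$ contains an irreducible polynomial $P_U$ involving $t$, and (A2) shows that $P_U$ generates $I_U$. The ideal is stable under conjugation, so we may take $P_U$ real. For $c\in U$ and $\lambda$ near $1$ we have $P_U(\lambda c,\lambda\sigma(c))=0$. Each homogeneous part of $P_U$ therefore belongs to $I_U$, so $P_U$ is a form. The graph of $\sigma|_U$ is Zariski dense in its zero set. By continuity of $\sigma$, the product of the distinct forms $P_U$ has the required property. □

We call $P$ the *value polynomial* of $F$, and $\delta=\deg P$ the *degree* of $F$. For a polytope, $\delta$ is the number of vertices. For a compact set with zero in its interior, it is the degree of the algebraic boundary of the polar. Although $\delta$ is intrinsic, a presentation of $F$ gives a bound on it.

**Proposition 2.2 (Degree from a Presentation).** *Let $F$ be an affine image of a nonempty compact convex semialgebraic set $G\subset\mathbf R^N$. Suppose that a polynomial $q$ of degree at most $\nu$, where $\nu\ge1$, vanishes on the relative boundary of $G$ but not on all of $G$. Then $\delta\le4\nu^{N+1}$.*

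*Proof.* If $G$ is a point, then $\delta=1$. Otherwise, restricting to its affine hull, we may assume that $G$ has interior. Translation of $F$ preserves $\delta$, so let $F=AG$ with $A$ linear.

Take a small $\varepsilon>0$ such that $\pm\varepsilon$ are not complex critical values of $q$. The equations
$$q(x)^2=\varepsilon^2,\qquad A^Tc=\lambda\nabla q(x),\qquad t=\langle c,Ax\rangle$$
define a complex algebraic set of degree at most $4\nu^{N+1}$. For fixed $c$, the possible values of $t$ are critical values of a linear function on the smooth variety $\{q^2=\varepsilon^2\}$, so they are finite in number. The projection of this set to $(c,t)$-space thus has dimension at most $n$. By (A1), its real points are zeros of a real polynomial $P_\varepsilon$ of degree at most $4\nu^{N+1}$, whose coefficient vector we scale to have norm one.

The compact set $G_\varepsilon=\{x\in G:|q(x)|\ge\varepsilon\}$ lies in the interior of $G$. Let $\sigma_\varepsilon(c)$ be the maximum of $\langle c,Ax\rangle$ over $G_\varepsilon$. Then $P_\varepsilon(c,\sigma_\varepsilon(c))=0$: use the Lagrange multiplier rule if $A^Tc\ne0$, and take $\lambda=0$ otherwise. The union of the sets $G_\varepsilon$ is dense in $G$, so $\sigma_\varepsilon\to\sigma$ pointwise. Any cluster point of $P_\varepsilon$ as $\varepsilon\downarrow0$ is a nonzero polynomial vanishing on the graph of $\sigma$. □

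If $G$ is a Boolean combination of $s$ polynomial inequalities of degree at most $d$, we can take $\nu=sd$, by multiplying those polynomials that do not vanish identically on $G$. If $G$ is defined by an $m\times m$ linear matrix inequality, we can take $\nu=m$, using the sum of the principal minors whose order is the matrix rank on $\operatorname{ri}G$.

**3. The value hypersurface and its discriminant.** In this section $P=P_1\cdots P_m$ is any admissible form, of degree $\delta$. Write $\delta_i=\deg P_i$, and let $V$ and $V_i$ be the zero sets of $P$ and $P_i$ in $\mathbf C^{n+1}$.

Consider a point $p=(c,t)\in V$ with $\partial_tP(p)\ne0$. It lies on exactly one $V_i$. Near $p$, the set $V$ is the graph of a holomorphic function $g$, which is real on real arguments if $p$ is real. Define the *Gauss map* and the *rank* by
$$\gamma(p)=\nabla g(c)=-\frac{\nabla_cP(p)}{\partial_tP(p)},\qquad r(p)=\operatorname{rank}\nabla^2g(c).$$
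Let $r_i$ be the largest rank attained at such points of $V_i$.

**Definition 3.1.** A point $p\in V_i$ is *regular* if $\partial_tP(p)\ne0$ and $r(p)=r_i$. The set of regular points is denoted $V^{\rm reg}$. When $P$ is the value polynomial of $F$, an objective $c\in\Omega$ is *regular* if $(c,\sigma(c))\in V^{\rm reg}$.

If $\delta_i=1$, the rank is identically zero. For the other components it can be read from the Hessian of $P_i$.

**Proposition 3.1 (Hessian Formula).** *Suppose $\delta_i\ge2$, $p\in V_i$, and $\partial_tP(p)\ne0$. Put $H=\nabla^2P_i(p)$ and $a=\partial_tP_i(p)$. Then $\operatorname{rank}H=r(p)+2$. If $p$ is real, then $H$ has one more positive eigenvalue and one more negative eigenvalue than $-a\nabla^2g(c)$.*

*Proof.* Let $T=\{(u,\langle\nabla g(c),u\rangle):u\in\mathbf C^n\}$ be the tangent space of $V_i$ at $p$. Differentiating $P_i(c,g(c))=0$ twice shows that the quadratic form $H$ restricts on $T$ to $-a\nabla^2g(c)$.

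Euler's identities give $p\in T$ and $Hp=(\delta_i-1)\nabla P_i(p)$. Thus $T$ is the $H$-orthogonal complement of $p$. With $e=(0,1)$, we have $\langle Hp,p\rangle=0$ and $\langle Hp,e\rangle=(\delta_i-1)a\ne0$. So $H$ is nondegenerate on the plane spanned by $p$ and $e$, and indefinite there in the real case.

The $H$-orthogonal complement $T'$ of this plane satisfies $T=T'\oplus\mathbf Cp$. Since $p$ is $H$-orthogonal to $T$, the restrictions of $H$ to $T'$ and to $T$ have the same rank. In the real case they also have the same numbers of positive and negative eigenvalues. Both claims follow. □

In particular, $r_i+2\le n+1$ when $\delta_i\ge2$. The set $V\setminus V^{\rm reg}$ is algebraic: it consists of the zeros of $\partial_tP$ on $V$, together with the points of each nonlinear $V_i$ where all minors of $\nabla^2P_i$ of order $r_i+2$ vanish. Hence $V^{\rm reg}$ is a complex manifold on which $\gamma$ has locally constant rank.

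At real points, one polynomial can replace all these minors. For $\delta_i\ge2$, let $G_i$ be the sum of the principal minors of $\nabla^2P_i$ of order $r_i+2$. Let $\mathcal P$ be the list consisting of the pair $(P,\partial_tP)$ and the pairs $(P_i,G_i)$ with $\delta_i\ge2$. Define the *discriminant*
$$\Delta(c)=\prod_{(A,B)\in\mathcal P}\operatorname{Res}_t(A,B).\tag{1}$$

**Proposition 3.2 (Discriminant).** *Each pair in $\mathcal P$ is coprime, and a real point of $V$ fails to be regular exactly when it is a common zero of one of the pairs. The real form $\Delta$ is nonzero, and*
$$\deg\Delta\le\sum_{(A,B)\in\mathcal P}\deg A\deg B\le(n+2)\delta^2.\tag{2}$$
*If $\Delta(c)\ne0$, then every real point $(c,t)\in V$ is regular.*

*Proof.* The forms $P$ and $\partial_tP$ are coprime, because the factors of $P$ are distinct and involve $t$.

Suppose $\delta_i\ge2$, and let $p\in V_i$ be real with $\partial_tP(p)\ne0$. The real symmetric matrix $\nabla^2P_i(p)$ has rank $r(p)+2\le r_i+2$, and $G_i(p)$ is the elementary symmetric function of order $r_i+2$ of its eigenvalues. So $G_i(p)$ is the product of the nonzero eigenvalues if $r(p)=r_i$, and is zero otherwise. This proves the description of the real points that are not regular.

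The real points of $V_i$ are Zariski dense, so one of them is regular. Thus $P_i$ does not divide $G_i$. Finally, $\deg G_i\le(n+1)(\delta_i-2)$, so the sum in (2) is at most $\delta^2+(n+1)\sum\delta_i^2\le(n+2)\delta^2$. The remaining claims follow from (A2). □

Now let $P$ be the value polynomial of $F$, and let $p=(c,\sigma(c))$ with $c\in\Omega$. If $\partial_tP(p)\ne0$, then $\sigma=g$ near $c$, by continuity of $\sigma$. Consequently the regular objectives form a dense open subset of $\Omega$, and near each of them $\sigma$ is analytic with Hessian of constant rank.

Taking one-sided derivatives of the identity $P(c,\sigma(c))=0$ also gives $\langle\nabla_cP(p),u\rangle+\partial_tP(p)\,\sigma'(c;u)=0$ for all $u$. Therefore
$$\partial_tP(p)=0\quad\Longrightarrow\quad\nabla P(p)=0.\tag{3}$$

**4. Partial smoothness.** We use the same definition as [4]. All manifolds are embedded.

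**Definition 4.1.** The set $F$ is *partly smooth* at $\bar x$ relative to a set $\mathcal M\subset F$ containing $\bar x$ when three conditions hold:

(i) $\mathcal M$ is a $C^2$ manifold around $\bar x$;

(ii) the restriction of $N_F$ to $\mathcal M$ is continuous at $\bar x$;

(iii) the normal space $N_{\mathcal M}(\bar x)$ is the linear span of $N_F(\bar x)$.

The mapping $N_F$ has closed graph. So (ii) asks only that, for each sequence $x_k\to\bar x$ in $\mathcal M$, every vector of $N_F(\bar x)$ be a limit of vectors in $N_F(x_k)$.

Conditions (i) and (iii) come from the constant rank theorem.

**Proposition 4.1 (Constant Rank).** *Suppose that $\sigma$ is analytic near $c$, with Hessian of constant rank $r$. Then the maximizer $x_c=\nabla\sigma(c)$ is unique and nondegenerate, and the objective decays quadratically. There are arbitrarily small open neighborhoods $U$ of $c$ for which $\mathcal M_c=\nabla\sigma(U)$ is an $r$-dimensional analytic manifold and $\nabla\sigma:U\to\mathcal M_c$ is a submersion. Moreover,*
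$$\operatorname{span}N_F(x_c)=N_{\mathcal M_c}(x_c).$$

*Proof.* Differentiability of $\sigma$ gives uniqueness, and the constant rank theorem gives $U$ and $\mathcal M_c$. Since $\mathcal M_c\subset F$, the cone $N_F(x_c)$ lies in the $(n-r)$-dimensional space $L=N_{\mathcal M_c}(x_c)$. The fiber of the submersion through $c$ is $U\cap N_F(x_c)$. It is an $(n-r)$-dimensional manifold contained in $L$, and hence is open in $L$. This proves nondegeneracy and the formula for the span.

For quadratic decay we argue as in [4, Proposition 2.2]. Choose $\beta>0$ such that $\sigma(c+u)\le\langle c+u,x_c\rangle+\frac\beta2|u|^2$ for small $u$. For $x\in F$ near $x_c$, put $u=(x-x_c)/\beta$. The inequality $\langle c+u,x\rangle\le\sigma(c+u)$ then yields $\langle c,x_c-x\rangle\ge|x-x_c|^2/(2\beta)$. □

Submersions are open maps, so the germ of $\mathcal M_c$ at $x_c$ does not depend on the small neighborhood $U$. The rank assumption cannot be dropped.

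**Proposition 4.2 (Rank Jumps).** *Suppose that $\sigma$ is $C^2$ near $c$, and that a $C^2$ manifold $\mathcal M\subset F$ contains $x_{c'}$ for all $c'$ near $c$. Then $\operatorname{rank}\nabla^2\sigma(c')\le\operatorname{rank}\nabla^2\sigma(c)$ for all $c'$ near $c$.*

*Proof.* Since $\nabla\sigma$ maps into $\mathcal M$, the rank at $c'$ is at most $\dim\mathcal M$. It suffices to show that $\nabla^2\sigma(c)$ is positive definite on the tangent space of $\mathcal M$ at $x_c$.

Let $v$ be a unit tangent vector, so that $\langle c,v\rangle=0$. Choose a curve $x(s)=x_c+sv+O(s^2)$ in $\mathcal M$. For some $\beta>0$ and all small $s$ and $\varepsilon$,
$$\sigma(c+\varepsilon v)\ge\langle c+\varepsilon v,x(s)\rangle\ge\sigma(c)+\varepsilon\langle v,x_c\rangle+\varepsilon s-\beta s^2 .$$
Taking $s=\varepsilon/(2\beta)$ gives $\langle\nabla^2\sigma(c)v,v\rangle\ge1/(2\beta)$. □

Condition (ii) is more delicate, because different normals at one point can produce different manifolds.

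**Example 4.1 (Two Manifolds at One Solution).** Let $F\subset\mathbf R^3$ be the convex hull of the two arcs
$$C_\pm=\{(s,\pm s^2,-s^2):|s|\le1\}.$$
Near the objectives $c^\pm=(0,\pm\frac12,1)$ we have
$$\sigma(c)=\frac{c_1^2}{4(c_3\mp c_2)},$$
which is analytic with Hessian of rank one. Both objectives have maximizer $0$, but their manifolds are $C_+$ and $C_-$. Every normal at a nonzero point of $C_+$ satisfies $c_2\ge0$, so $c^-\in N_F(0)$ is not a limit of such normals. Thus (ii) fails. □

In this example, two different factors of $P$ vanish at $(c^+,0)$, so $c^+$ is not regular. The next result, the key step of the paper, shows that regularity always excludes this behavior.

**Proposition 4.3 (One Manifold per Solution).** *Let $c$ be regular, and put $\bar x=x_c$. Then regular objectives are dense in $N_F(\bar x)$. For every regular $c'\in N_F(\bar x)$, the manifolds $\mathcal M_{c'}$ and $\mathcal M_c$ coincide near $\bar x$.*

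*Proof.* Let $L=\operatorname{span}N_F(\bar x)$ and $r=n-\dim L$. Consider the complex linear space
$$\Lambda=\{(u,\langle u,\bar x\rangle):u\in L+\sqrt{-1}\,L\}.$$
By Proposition 4.1, all $u\in L$ near $c$ satisfy $\sigma(u)=\langle u,\bar x\rangle$ and $\nabla\sigma(u)=\bar x$. The polynomials $P$ and $\nabla_cP+(\partial_tP)\bar x$ therefore vanish on a relatively open set of real points of $\Lambda$, and hence on all of $\Lambda$.

It follows that $\Lambda\subset V$ and that $\gamma=\bar x$ on $\Lambda'=\Lambda\cap V^{\rm reg}$. The set $\Lambda'$ contains $p=(c,\sigma(c))$, so it is the complement in $\Lambda$ of a proper algebraic subset. In particular, $\Lambda'$ is connected, and it contains a dense set of real points of $\Lambda$.

The cone $N_F(\bar x)$ lies in the domain of $\sigma$ and meets its interior, so $\operatorname{ri}N_F(\bar x)\subset\Omega$. A vector $u\in\operatorname{ri}N_F(\bar x)$ is regular exactly when $(u,\langle u,\bar x\rangle)\in\Lambda'$. This proves the density claim.

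Now fix $q\in\Lambda'$. By the holomorphic constant rank theorem, there are arbitrarily small neighborhoods $O$ of $q$ in $V^{\rm reg}$ for which $\gamma(O)$ is a complex manifold and $\gamma:O\to\gamma(O)$ is open. Let $X_q$ be the germ of $\gamma(O)$ at $\bar x$. If $q'\in O\cap\Lambda'$, then $\gamma$ maps each small neighborhood of $q'$ onto a relatively open subset of $\gamma(O)$ containing $\bar x$. Hence $X_{q'}=X_q$.

The germ $X_q$ is thus locally constant on the connected set $\Lambda'$, and so equals a single germ $X$. Evaluating at $p$ shows that $X$ has complex dimension $r$.

Let $c'\in N_F(\bar x)$ be regular. Then $(c',\sigma(c'))\in\Lambda'$, so the germs of both $\mathcal M_c$ and $\mathcal M_{c'}$ lie in $X$. By Proposition 4.1, both have the real tangent space $T=L^\perp$ at $\bar x$. The tangent space of $X$ is therefore the complexification of $T$.

Let $\pi$ be the orthogonal projection onto $T$, extended complex linearly. By the inverse function theorem, $\pi$ is injective on $X$ near $\bar x$, and it maps each of $\mathcal M_c$ and $\mathcal M_{c'}$ locally diffeomorphically onto a neighborhood of $\pi\bar x$ in $T$. Each point of one manifold near $\bar x$ thus has the same projection as a nearby point of the other, and these two points must be equal. □

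**5. Main result.** We can now state the effective form of generic partial smoothness.

**Theorem 5.1 (Effective Generic Partial Smoothness).** *Let $F\subset\mathbf R^n$ be a nonempty closed convex semialgebraic set containing no line, of degree $\delta$. Its discriminant $\Delta$, defined by (1), is a nonzero real form of degree at most $(n+2)\delta^2$, and every $c\in\Omega$ with $\Delta(c)\ne0$ is regular.*

*For each nonempty compact connected set $K$ of regular objectives, there are an open set $W\supset K$ and a semialgebraic analytic manifold $\mathcal M\subset F$ with the following properties for every $c\in W$.*

(i) *The problem $\max_F\langle c,\cdot\rangle$ has a unique maximizer $x_c$. It is nondegenerate, and the objective decays quadratically around it.*

(ii) *The set $F$ is partly smooth at $x_c$ relative to $\mathcal M$.*

(iii) *Any set relative to which $F$ is partly smooth at $x_c$ coincides with $\mathcal M$ near $x_c$.*

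(iv) *The map $c'\mapsto x_{c'}$ is an analytic submersion of $W$ onto $\mathcal M$.*

*Conversely, suppose that $c\in\Omega$ is not regular and that $\nabla P(c,\sigma(c))\ne0$. Then no $C^2$ manifold in $F$ contains the maximizers of all objectives near $c$.*

*Notes.* Taking $F$ compact and $K=\{c\}$ gives all the conclusions of [4, Theorem 5.1] on the explicit dense open cone $\{\Delta\ne0\}$. The last assertion says that regularity is an exact test at smooth points of the value hypersurface. Property (iii) is a general feature of partial smoothness (Hare and Lewis [12]); we include the short argument.

*Proof.* The statements about $\Delta$ follow from Propositions 2.1 and 3.2. Cover $K$ by finitely many open balls centered in $K$ whose closures consist of regular objectives. Let $W$ be their union, which is bounded, connected, and semialgebraic. Put $\mathcal M=\nabla\sigma(W)$. The Hessian of $\sigma$ has constant rank on $W$, and Proposition 4.1 gives (i).

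*Step 1.* **The manifold.** Fix $c\in W$, and choose the neighborhood defining $\mathcal M_c$ inside $W$, so that $\mathcal M_c\subset\mathcal M$. We claim that these two sets coincide near $x_c$.

Otherwise, there are $c_k\in W$ with $x_{c_k}\to x_c$ and $x_{c_k}\notin\mathcal M_c$. Along a subsequence, $c_k$ converges to a point $c'$ in the closure of $W$. This objective is regular, and $x_{c'}=x_c$. For large $k$ we have $x_{c_k}\in\mathcal M_{c'}$, which contradicts Proposition 4.3.

Thus $\mathcal M$ is an embedded analytic manifold. Proposition 4.1 now gives (iv), as well as conditions (i) and (iii) of Definition 4.1.

*Step 2.* **Continuity of the normal cone.** Let $x_k\to x_c$ in $\mathcal M$, and let $c'\in N_F(x_c)$ be regular. By Step 1 and Proposition 4.3, we have $x_k\in\mathcal M_{c'}$ for large $k$. The map $\nabla\sigma$ is a submersion from a neighborhood of $c'$ onto $\mathcal M_{c'}$. Hence there are $c_k'\to c'$ with $\nabla\sigma(c_k')=x_k$, that is, with $c_k'\in N_F(x_k)$.

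We have shown that $\operatorname{dist}(c',N_F(x_k))\to0$ for every regular $c'\in N_F(x_c)$. Such vectors are dense in $N_F(x_c)$ by Proposition 4.3, so the same limit holds throughout the cone. This proves (ii).

*Step 3.* **Uniqueness.** Suppose that $F$ is partly smooth at $x_c$ relative to $\mathcal M'$. By continuity of the normal cone, every point of $\mathcal M'$ near $x_c$ has a normal in $W$, and therefore belongs to $\mathcal M$. Both manifolds have dimension $n-\dim N_F(x_c)$, so they coincide locally.

*Step 4.* **The converse.** By (3), we have $\partial_tP(c,\sigma(c))\ne0$. So $\sigma$ is analytic near $c$, and its graph lies locally in one component $V_i$. The Hessian has rank less than $r_i$ at $c$, and rank $r_i$ at regular objectives arbitrarily near $c$. Now apply Proposition 4.2. □

A degree bound yields probability estimates, in the manner of Bürgisser et al. [7]. We use two known inequalities for a nonzero real polynomial of degree at most $D$.

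- If the coordinates of $c$ are independent and uniform on finite sets of size at least $M$, then the polynomial vanishes at $c$ with probability at most $D/M$ (Schwartz [22]).
- If $c$ is uniform in a ball of radius $\tau$, and $\rho\le\tau/((4D+1)(n-1))$, then $c$ lies within distance $\rho$ of the real zero set with probability at most $16\exp(1)\,nD\rho/\tau$ (Basu and Lerario [2, Theorem 1.1]).

**Corollary 5.1 (Random Objectives).** *Let $F$ be as in Theorem 5.1 and compact, and let $0<\varepsilon<1$.*

(a) *Suppose that the coordinates of $c$ are independent and uniform on finite sets of size at least $(n+2)\delta^2/\varepsilon$. Then $c$ is regular with probability at least $1-\varepsilon$.*

(b) *Suppose that $c$ is uniform in a ball of radius $\tau$, and put*
$$\rho=\frac{\varepsilon\tau}{44\,n(n+2)\delta^2}.$$
*With probability at least $1-\varepsilon$, Theorem 5.1 applies with $K=B(c,\rho)$. Its manifold $\mathcal M$ then contains every $x\in F$ with $\operatorname{dist}(c,N_F(x))\le\rho$. For any $y_0\in F$ and $s>0$, the iterates $y_k=\operatorname{proj}_F(y_{k-1}+sc)$ lie on $\mathcal M$ for all $k\ge1$ satisfying $k\ge(\operatorname{diam}F/(s\rho))^2$.*

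*Proof.* Both probabilities follow by applying the quoted inequalities to $\Delta$. If $N_F(x)$ meets $B(c,\rho)$ at $c'$, then $x=x_{c'}\in\mathcal M$.

The iteration map is firmly nonexpansive and fixes $x_c$. The step lengths $|y_k-y_{k-1}|$ are therefore nonincreasing, and their squares sum to at most $|y_0-x_c|^2$. Hence $|y_k-y_{k-1}|\le\operatorname{diam}F/\sqrt k$. The last claim follows because $c+(y_{k-1}-y_k)/s\in N_F(y_k)$. □

In the setting of Proposition 2.2, part (a) needs only $O(N\log(2\nu)+\log(n/\varepsilon))$ random bits per coordinate. This number does not depend on the coefficients of the constraints, and no constraint qualification is required.

The discriminant also applies without convexity. For a closed semialgebraic set $S$, let $N_S$ denote the limiting normal cone of Rockafellar and Wets [20]. Put
$$\Sigma=\{(x,c,\langle c,x\rangle):x\in S,\ c\in N_S(x)\}.$$
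By Bolte et al. [5], $S$ has a finite stratification into semialgebraic smooth manifolds such that each $N_S(x)$ is orthogonal to the stratum through $x$. In particular, $\dim\Sigma\le n$.

**Corollary 5.2 (Nonconvex Feasible Regions).** *Let $S\subset\mathbf R^n$ be nonempty, closed, and semialgebraic, and let $d$ be the degree of the complex Zariski closure of $\Sigma$. There is a nonzero real polynomial of degree at most $(n+2)d^2$ with the following property. If it does not vanish at $\bar c$, then at every local maximizer $\bar x$ of $\langle\bar c,\cdot\rangle$ over $S$:*

(a) *the objective decays quadratically, and $\bar c$ lies in the relative interior of the proximal normal cone;*

(b) *there is an analytic submersion $c\mapsto x_c$ from a neighborhood of $\bar c$ onto an analytic manifold $\mathcal M\subset S$, with $x_{\bar c}=\bar x$, such that $x_c$ is a local maximizer for $c$ and, for $(x,c)$ near $(\bar x,\bar c)$, we have $c\in N_S(x)$ exactly when $x=x_c$.*

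*Proof.* Let $Z_j$ be the irreducible components of the Zariski closure. Consider first those whose projections to $c$-space are not Zariski dense, and let $d'$ be their total degree. By (A1), a nonzero real polynomial $\Delta'$ of degree at most $d'$ vanishes at the real points of these projections.

For any other component $Z_j$, the projection of $\Sigma\cap Z_j$ to $c$-space has interior. Semialgebraic selection gives an analytic semialgebraic map $x(\cdot)$ from a small open ball into one stratum of $S$, with
$$(x(c),c,h(c))\in\Sigma\cap Z_j,\qquad h(c)=\langle c,x(c)\rangle.$$
Since $c$ is orthogonal to that stratum, $\nabla h(c)=x(c)$. These points are Zariski dense in $Z_j$, because $\dim Z_j\le n$.

As in Proposition 2.1, the ideal of the graph of $h$ is generated by an irreducible real polynomial $P_j$ involving $t$. It is a form because $Z_j$ is invariant under scaling of $(c,t)$, and $\deg P_j\le\deg Z_j$ by (A1). By density,
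$$P_j=0\quad\text{and}\quad\nabla_cP_j+(\partial_tP_j)\,x=0\quad\text{on }Z_j.\tag{4}$$
The product of the distinct forms $P_j$ is admissible. Let $\Delta$ be its discriminant, or $1$ if there are no such forms. Then $\deg(\Delta'\Delta)\le d'+(n+2)(d-d')^2\le(n+2)d^2$.

Suppose that $\Delta'(\bar c)\Delta(\bar c)\ne0$ and that $\bar x$ is a local maximizer. By Proposition 3.2, the point $(\bar c,\langle\bar c,\bar x\rangle)$ is regular. Let $g$ be the analytic branch through it. By (4), every pair $(x,c)$ near $(\bar x,\bar c)$ with $c\in N_S(x)$ satisfies $x=\nabla g(c)$ and $\langle c,x\rangle=g(c)$.

It follows that $\bar x$ is the only maximizer over $S\cap B$ for a small closed ball $B$ centered at $\bar x$. For $c$ near $\bar c$, the maximizers over $S\cap B$ are then interior to $B$, and so equal $\nabla g(c)$. Thus $g$ agrees near $\bar c$ with the support function of $F=\operatorname{conv}(S\cap B)$. Proposition 4.1 now gives (b) and quadratic decay. It also gives the rest of (a), since the proximal normal cone lies between $N_F(\bar x)$ and $N_{\mathcal M}(\bar x)$. □

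**6. Optimality of the degree bound.** For compact convex $F$, call a nonzero objective *exceptional* if at least one conclusion of [4, Theorem 5.1] fails there. Let $D(n,\delta)$ be the least integer with the following property: for every nonempty compact convex semialgebraic set in $\mathbf R^n$ of degree at most $\delta$, some nonzero real polynomial of degree at most $D(n,\delta)$ vanishes at all exceptional objectives.

Theorem 5.1 shows that $D(n,\delta)\le(n+2)\delta^2$. Convexity halves the leading term, and an example shows that little more can be gained.

**Theorem 6.1 (Worst-Case Degree).** *For $n\ge3$ and $\delta\ge5$,*
$$\frac{n-1}{2}(\delta-2)(\delta-4)\ \le\ D(n,\delta)\ \le\ \frac{n+2}{2}\,\delta^2+(n+1)^2\delta^{3/2}.$$

*Proof. Step 1.* **Failure of regularity forces tangency.** Let $c\ne0$ be an objective that is not regular, and put $p=(c,\sigma(c))$. We claim that some pair $(A,B)\in\mathcal P$ satisfies
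$$A(p)=B(p)=0,\qquad\nabla A(p)\text{ and }\nabla B(p)\text{ are linearly dependent}.\tag{5}$$

If $\partial_tP(p)=0$, this follows from (3). Otherwise $\sigma$ is analytic near $c$, and $P_i(p)=G_i(p)=0$ for some $i$. Near $c$, the Hessian of $\sigma$ is positive semidefinite and $\partial_tP_i$ has constant sign along the graph. By Proposition 3.1, the nonzero values of $u\mapsto G_i(u,\sigma(u))$ all have the same sign. This function therefore has a local extremum at $c$. So $\nabla G_i(p)$ annihilates the tangent space of $V_i$, which proves (5).

*Step 2.* **The upper bound.** For each pair $(A,B)\in\mathcal P$ with $B$ nonconstant, consider the components of $\{A=B=0\}\subset\mathbf P^n$.

Let $Y$ be the union, over all pairs, of the components on which the two gradients are everywhere dependent. By (A3) and (2), $\deg Y\le\frac12(n+2)\delta^2$. The affine cone over $Y$ has dimension at most $n-1$. By (A1), a nonzero polynomial in $c$ of degree at most $\frac12(n+2)\delta^2$ vanishes on its projection.

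On each remaining component, some $2\times2$ minor of the Jacobian of $(A,B)$ is not identically zero. This minor has degree at most $(n+2)\delta$. Cutting each such component by its minor, we find that all other solutions of (5) lie in a set $Y'$ that is empty or has pure dimension $n-3$, with
$$\deg Y'\le(n+2)^2\delta^3.$$

Put $k=\lfloor(n-1)(n+2)\delta^{3/2}\rfloor$. The forms of degree $k$ in $c$ alone span a space of dimension
$$\binom{k+n-1}{n-1}=\frac{(k+n-1)(k+n-2)}{(n-1)(n-2)}\binom{k+n-3}{n-3}>(n+2)^2\delta^3\binom{k+n-3}{n-3}.$$
By (A4), a nonzero form of this kind vanishes on $Y'$.

The product of our two polynomials vanishes at every nonzero objective that is not regular, and hence at every exceptional one. Since $k\le(n+1)^2\delta^{3/2}$, the upper bound follows.

*Step 3.* **An extremal family.** Put $m=\lfloor(\delta-3)/2\rfloor$ and $\ell=2m+2$. Define a convex polynomial $\psi$ of degree $\ell$ by
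$$\psi(0)=\psi'(0)=0,\qquad\psi''(s)=\prod_{j=1}^m(s-j)^2 .$$
Let
$$\varphi(y)=\sum_{i<n}\psi(y_i)-y_n,\qquad Q=\{y:\varphi(y)\le1,\ y_n\le\psi(m)\}.$$
The set $Q$ is compact and convex, with zero in its interior. Let $F$ be its polar, so that $\sigma$ is the gauge of $Q$. The form
$$\bigl(c_n-\psi(m)t\bigr)\,t^\ell\bigl(\varphi(c/t)-1\bigr)$$
vanishes on the graph of $\sigma$. Hence $F$ has degree at most $\ell+1\le\delta$.

Consider the curved part of the boundary, $\Gamma=\{y:\varphi(y)=1,\ y_n<\psi(m)\}$. Convexity gives $\langle\nabla\varphi(y),y\rangle\ge\varphi(y)-\varphi(0)=1$ on $\Gamma$. By the implicit function theorem, $\sigma$ is analytic near $\Gamma$, and $\nabla\sigma$ is a positive multiple of $\nabla\varphi$ there. In particular, $\partial_n\sigma\ne0$.

Parametrize $\Gamma$ by $y_1,\dots,y_{n-1}$ and differentiate $\sigma(y)=1$ twice. This shows that $\nabla^2\sigma(y)$ restricts on the tangent space to
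$$-\partial_n\sigma(y)\operatorname{diag}\bigl(\psi''(y_1),\dots,\psi''(y_{n-1})\bigr).$$
The vector $y$ is transverse to $\Gamma$, and $\nabla^2\sigma(y)y=0$ by homogeneity. The rank of $\nabla^2\sigma(y)$ is therefore the number of indices $i<n$ with $\psi''(y_i)\ne0$.

This rank is $n-1$ on a dense subset of $\Gamma$, and is smaller on each of the sets
$$\Gamma_{ij}=\{y\in\Gamma:y_i=j\}\qquad(1\le i<n,\ 1\le j\le m).$$
Each $\Gamma_{ij}$ is nonempty, as we see by setting the other coordinates among $y_1,\dots,y_{n-1}$ to zero. By Proposition 4.2 and homogeneity, all positive multiples of points of $\Gamma_{ij}$ are exceptional.

*Step 4.* **The lower bound.** Writing $w=c_i/j$, the cone over $\Gamma_{ij}$ lies in the zero set of the degree-$\ell$ form
$$H_{ij}(c)=\sum_{h<n,\ h\ne i}w^\ell\psi(c_h/w)+(\psi(j)-1)w^\ell-c_nw^{\ell-1}.$$
This form has degree one in $c_n$, with coefficient $-w^{\ell-1}$. Since $n\ge3$, it contains a monomial $c_h^\ell$ with $h\ne i$, so it is not divisible by $c_i$. Hence it is irreducible.

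The cone over $\Gamma_{ij}$ is the graph of a rational function over a nonempty open subset of $\mathbf R^{n-1}$, so it is Zariski dense in $\{H_{ij}=0\}$. Every polynomial vanishing at all exceptional objectives is therefore divisible by $H_{ij}$.

The forms $H_{ij}$ are pairwise nonproportional. Indeed, the coefficient $-(c_i/j)^{\ell-1}$ of $c_n$ determines $i$. It then determines $j$ as well, because the coefficient of $c_h^\ell$ does not depend on $j$. Consequently
$$D(n,\delta)\ge(n-1)m\ell\ge\frac{n-1}{2}(\delta-4)(\delta-2).\qquad\square$$

Finally, the exponential dependence on dimension that enters through Proposition 2.2 is unavoidable. Perturb the $2n$ facets of a cube slightly, so that any $n$ facet normals are linearly independent. The resulting polytope has $n2^{n-1}$ pairwise nonparallel edges. The normal cone of each edge spans a different hyperplane, and its nonzero vectors are exceptional. Any nonzero polynomial vanishing at the exceptional objectives therefore has degree at least $n2^{n-1}$.
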